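\documentclass{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hQ}{\widehat{\mathcal{Q}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Solve}{\texttt{Solve}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[DDP with bounded memory]{Dual Dynamic Programming with cut selection: bounded memory and a quasi-polynomial number of iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Dual Dynamic Programming (DDP) for convex problems with $T$ stages and states in $\R^n$. Guigues proved that DDP converges under cut selection strategies such as Level~1. His theorem bounds neither the number of cuts nor the number of iterations. We give a strategy, based on recursive splitting of the horizon, that stores at most $(n+3)^3$ cuts per stage. For fixed $n$, it certifies an $\varepsilon$-optimal solution after $(T\log(1/\varepsilon))^{O(\log T)}$ iterations. For strongly convex problems, only the selection of cuts is changed. General convex problems first receive a small quadratic perturbation, and we show that some such control of ties is necessary. A variant has a dimension-free iteration bound in which the exponent of $1/\varepsilon$ is $2^{O(\sqrt{\log T})}$, where the known exponent is of order $2^T$.
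\end{abstract}

\maketitle

\section{Introduction}

Dual Dynamic Programming (DDP), the deterministic form of the SDDP method of \cite{PP}, solves a multistage convex program one stage at a time. Each cost-to-go function is replaced by a maximum of affine minorants, called cuts. Since cuts accumulate, implementations select some of them, for instance with the Level~1 strategy \cite{MPF} or the Territory algorithm \cite{PAA}. Guigues \cite[Theorem 5.2]{G17} proved convergence for every strategy satisfying his Assumption (H2). This assumption asks that the model be at least as high as each new cut at its trial point, and that its heights at the trial points never decrease. Stochastic linear programs are treated in \cite{BG}. These results give no rate, and (H2) can force every cut to be kept (Remark~\ref{remH2}).

Iteration bounds came later. For $T$ stages, states in $\R^n$ and accuracy $\varepsilon$, the bounds of Lan \cite{Lan} and of Zhang and Sun \cite{ZS} are polynomial in $T$ and of order $\varepsilon^{-n}$. Zhang and Sun also prove a lower bound of order $\varepsilon^{-(n-2)/2}$ for their algorithm on convex problems. Lecl\`ere \cite{Lec} obtains bounds polynomial in $T$ for SDDP with random sampling. In these works the number of cuts grows as $\varepsilon$ decreases. For a single master problem, strong convexity allows inactive cuts to be dropped, see Topkis \cite{Top} and Zhou, Gupta and Udell \cite{ZGU}. The closest multistage result is due to Barros, Guigues, Liang and Monteiro \cite{BGLM}. Their method aggregates cuts, needs only two cuts per stage, and solves a $\mu$-strongly convex problem with Lipschitz constant $L$ in
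\begin{equation}\label{bglm}
O\Big(\big(L^2T/(\mu\varepsilon)\big)^{2^{T-1}-1}\log(1/\varepsilon)\Big)
\end{equation}
iterations. They reach general convex problems through a quadratic perturbation. This bound does not depend on $n$, but it is doubly exponential in $T$.

Our contributions are the following. We give a cut selection strategy that stores at most $(n+3)^3$ cuts per stage. With this strategy, DDP certifies an $\varepsilon$-optimal solution of a $\mu$-strongly convex problem in at most
\begin{equation}\label{mainbound}
\Big(c_n\sqrt T\,\log_2\frac{2048\Lambda^2}{\mu\varepsilon}\Big)^{(n+1)\lceil\log_2T\rceil}
\end{equation}
iterations (Theorem~\ref{thmsc}). Here $c_n$ depends only on $n$, and $\Lambda$ bounds the states and the cuts. Since $\mu$ appears only inside the logarithm, a bound of the same form holds, after perturbation, for every problem covered by \cite[Theorem 5.2]{G17} (Theorem~\ref{thmgen}). The dependence on the accuracy is polylogarithmic, whereas it is polynomial in the DDP bounds above. The dependence on $T$ is quasi-polynomial, against doubly exponential for the bounded memory method of \cite{BGLM}. A simpler variant has a dimension-free bound with exponent $2^{O(\sqrt{\log T})}$ in place of the exponent $2^{T-1}-1$ of \eqref{bglm} (Theorem~\ref{thmfree}).

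The strategy makes DDP run a cutting plane method on the cost-to-go function in the middle of the horizon. The first half of the horizon is the master problem, the second half supplies the cuts, and both halves are solved recursively. The two-stage analysis is only a building block, and our contribution is the multistage bound. Splitting a horizon at its midpoint to save memory is the idea of Savitch \cite{Sav} and Hirschberg \cite{Hir}. Recursive cutting plane methods are used to save memory, in a black-box model, in \cite{BZJ}. We also borrow the determinant doubling argument of \cite{AK} and a progress estimate of the kind used in \cite{Top}.

Section~\ref{secreg} contains a geometric lemma, Section~\ref{secpb} the assumptions, and Section~\ref{secalg} the algorithm. Strongly convex problems are analyzed in Section~\ref{secsc} and general convex problems in Section~\ref{secgen}.

We write $\|\cdot\|$ for the Euclidean norm, $X^\rho$ for the set of points within distance $\rho$ of $X$, and $s_+=\max(s,0)$. For a finite set $\cS$ of affine functions, $\cS(x)=\max_{\cC\in\cS}\cC(x)$. We use three classical facts.
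\begin{itemize}
\item[-] (Helly) If finitely many convex subsets of $\R^d$ have empty intersection, then so do some $d+1$ or fewer of them.
\item[-] (Radon) Any $d+2$ points of $\R^d$ can be split into two groups whose convex hulls meet.
\item[-] (Minimax) If a maximum of finitely many affine functions is at least $\alpha$ on a compact convex set, then so is some convex combination of them.
\end{itemize}

\section{A bound on the length of some sequences of vectors}\label{secreg}

The strategy decides which cuts to keep with a device that we call a \emph{register}. A register has two parameters, a dimension $d$ and a number $\Gamma\ge2$. It receives pairs $(u_1,h_1),(u_2,h_2),\ldots$ of vectors of $\R^d$, which will encode trial points and cuts. It maintains a \emph{reference vector} $\bar u$ and a set of \emph{protected} vectors. An empty register has $\bar u=0$ and protects nothing. After $(u_j,h_j)$ has been received, $\bar u$ is a convex combination of $u_1,\ldots,u_j$, and each protected vector is either $h_j$ or one that was protected just before.

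We call the sequence \emph{admissible} if, for all $i$ and $j$,
\begin{itemize}
\item[(R1)] $\|u_j\|\le\Gamma$, $\|h_j\|\le\Gamma$, $\ip{h_j}{u_j}=1$, and $\ip{h_i}{u_j}\le2$;
\item[(R2)] $\ip{h}{u_j}\le0$ for each $h$ that is protected when $(u_j,h_j)$ arrives;
\item[(R3)] $\ip{h_j}{\bar u}\ge0$ for the reference vector $\bar u$ held when $(u_j,h_j)$ arrives.
\end{itemize}

\begin{lemma}\label{lemreg}
There is a register for which every admissible sequence has length at most $c(d)\log_2\Gamma$, where $c(d)$ depends only on $d$. On such a sequence, it protects at most $(d+1)^2$ vectors at a time, and the number of vectors it stores is bounded in terms of $d$.
\end{lemma}

\begin{proof}
Fix $\eta\in(0,1/7]$, depending only on $d$, such that a square matrix of order $d+1$ is nonsingular whenever
\begin{equation}\label{triang}
M_{ii}=1,\qquad |M_{il}|\le3(d+1)\ \text{ for all } i,l,\qquad |M_{il}|\le7(d+1)\eta\ \text{ for } i<l.
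\end{equation}
Such an $\eta$ exists because each term of the determinant, except the diagonal one, has a factor above the diagonal. Put $H=1+d(4+2/\eta)$.

\emph{Construction.} The register stores an invertible matrix $U$, initially $I/(4d\Gamma)$, and three finite sets $Z$, $W$, $P$, initially empty. It protects $W\cup P$. Columns of $U$ will be replaced by received vectors $u_j$, and we call these columns \emph{real}. Once there is a real column, let $s$ be the mean of the real columns and put
\[
\|u\|_U=\|U^{-1}u\|,\qquad K=(1-\eta)\operatorname{conv}Z+\eta s,\qquad K(W)=\{u\in K:\ip hu\le-\eta\ \ \forall h\in W\}.
\]
The reference vector is the point of $K(W)$ of least norm $\|\cdot\|_U$. A new pair $(u,h)$ is treated by the first of the following rules that applies.
\begin{itemize}
\item[(a)] If a coordinate of $U^{-1}u$ exceeds $2$ in absolute value, replace the corresponding column of $U$ by $u$. Let $Z$ be the set of real columns, and empty $W$ and $P$.
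\item[(b)] If $\|u-z\|_U>\eta/H$ for all $z\in Z$, add $u$ to $Z$, and empty $W$ and $P$.
\item[(c)] If $K(W\cup\{h\})\ne\emptyset$, let $\bar u'$ be its point of least norm. Replace $W$ by a subset of $W\cup\{h\}$, of size at most $d+1$, that gives the same point $\bar u'$.
\item[(d)] Otherwise, choose $W'\subseteq W\cup\{h\}$ of size at most $d+1$ with $K(W')=\emptyset$. Add the elements of $W'$ to $P$, and empty $W$.
\end{itemize}
The subsets in (c) and (d) exist by Helly's theorem. For (c), apply it to the sets $K(\{g\})\cap\{z:\|z\|_U<\|\bar u'\|_U\}$ with $g\in W\cup\{h\}$. The first pair triggers (a), since otherwise $\ip{h_1}{u_1}\le 2d\,\Gamma/(4d\Gamma)<1$. So the register is well defined. We now count the uses of each rule.

\emph{Rule (a).} Each use at least doubles $|\det U|$. Since $|\det U|\le\Gamma^d$ by Hadamard's inequality, there are at most $d\log_2(4d\Gamma^2)$ uses.

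\emph{Rule (b).} While $U$ is fixed, the points $U^{-1}u$ added by (b) lie in $[-2,2]^d$ and are more than $\eta/H$ apart. Their number is bounded in terms of $d$.

\emph{Rule (c).} Let $(u,h)$ be treated by (c) or (d). By (R1) and (R3), $0\le\ip h{\bar u}\le2+\eta\ip hs$, so $\ip hs\ge-2/\eta$. For a real column $z$ we have $\ip hz\le2$, hence $|\ip hz|\le4-\ip hz$. For the other columns, $|\ip hz|\le1/(4d)$. Summing over the columns gives $\|U^\top h\|\le H$, that is,
\begin{equation}\label{flat}
|\ip hz|\le H\|z\|_U\qquad\text{for all }z\in\R^d.
\end{equation}
In case (c), $\ip h{\bar u-\bar u'}\ge\eta$, so $\|\bar u-\bar u'\|_U\ge\eta/H$. As $\bar u'$ belongs to the old set $K(W)$, in which $\bar u$ has least norm,
\[
\|\bar u'\|_U^2\ge\|\bar u\|_U^2+\|\bar u'-\bar u\|_U^2\ge\|\bar u\|_U^2+\eta^2/H^2 .
\]
Since $U^{-1}K\subseteq[-2,2]^d$, rule (c) is used at most $4dH^2/\eta^2$ times in a row.

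\emph{Rule (d).} Consider a stretch of consecutive pairs treated by (c) or (d). The set $K$ is fixed during the stretch. We claim that (d) is used at most $d$ times in it. Otherwise, let $W_1,\ldots,W_{d+1}$ be the first $d+1$ sets $W'$ chosen. By the minimax theorem, some convex combination $\bar h_i$ of $W_i$ satisfies $\ip{\bar h_i}{\cdot}\ge-\eta$ on $K$. As $\ip{\bar h_i}s\le2$, we get $\ip{\bar h_i}z\ge-3\eta/(1-\eta)\ge-6\eta$ for $z\in Z$. Every $u$ received in the stretch is within $\eta/H$ of $Z$ in the norm $\|\cdot\|_U$, so \eqref{flat} gives
\begin{equation}\label{thin}
\ip{\bar h_i}u\ge-7\eta .
\end{equation}
Choose $g_i\in W_i$ with weight at least $1/(d+1)$ in $\bar h_i$. Let $(p_i,g_i)$ be the pair that brought it, and put $M_{il}=\ip{g_i}{p_l}$. By (R1) and \eqref{thin}, $M_{ii}=1$ and $-(d+1)(2+7\eta)\le M_{il}\le2$. If $i<l$, all of $W_i$ was protected when $p_l$ arrived, so (R2) and \eqref{thin} give $-7(d+1)\eta\le M_{il}\le0$. Thus $M$ satisfies \eqref{triang} and is nonsingular. But $M$ has rank at most $d$. This proves the claim.

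The four counts give the bound on the length. The claim also gives $|W|+|P|\le(d+1)+d(d+1)$, and the count for (b) bounds $|Z|$.
\end{proof}

\section{Problem formulation}\label{secpb}

Let $T\ge2$, let $x_0$ be given, and put $\cX_0=\{x_0\}$. As in \cite{G17}, the problem is
\begin{equation}\label{pb}
\min\Big\{\sum_{t=1}^Tf_t(x_t,x_{t-1})\;:\;x_t\in X_t(x_{t-1}),\ t=1,\ldots,T\Big\},
\end{equation}
where $X_t(y)=\{x\in\cX_t: g_t(x,y)\le0,\ A_tx+B_ty=b_t\}$. Its optimal value is $\cQ_1(x_0)$, where $\cQ_{T+1}=0$ and
\begin{equation}\label{dp}
\cQ_t(y)=\min\{f_t(x,y)+\cQ_{t+1}(x):x\in X_t(y)\}.
\end{equation}
We assume throughout:

\medskip\noindent (H1) There is $\rho>0$ such that, for $t=1,\ldots,T$,
\begin{itemize}
\item[(a)] $\cX_t$ is a nonempty compact convex subset of $\R^n$;
\item[(b)] $f_t$ is a proper lower semicontinuous convex function;
\item[(c)] the components of $g_t$ are lower semicontinuous convex functions;
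\item[(d)] $f_t$ is finite on $\cX_t\times\cX_{t-1}^\rho$, and $X_t(y)\ne\emptyset$ for all $y\in\cX_{t-1}^\rho$.
\end{itemize}
\medskip

In Section~\ref{secsc} we also assume:

\medskip\noindent (SC) For some $\mu\in(0,1]$ and all $t$, the function $(x,y)\mapsto f_t(x,y)-\frac\mu2\|x\|^2$ is convex.
\medskip

\textbf{Comments on the assumptions.} Conditions (a)--(d) are those of \cite{G17}. The constraint qualification (H1)-(e) of that paper provides a formula for subgradients. We do not need it, because any subgradient will do.

Under (H1), the function $y\mapsto\min\{f_t(x,y):x\in X_t(y)\}$ is convex and finite on $\cX_{t-1}^\rho$. It is therefore bounded on the compact set $\cX_{t-1}^{\rho/2}$, which lies in the interior. Let $F$ bound its absolute value there for all $t$, and let $R\ge1$ bound the norms of the points of $\cX_1,\ldots,\cX_T$.

\section{Algorithm}\label{secalg}

\subsection{The DDP iteration}

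For $t=2,\ldots,T$, the algorithm holds a finite set $\cS_t$ of selected cuts for $\cQ_t$. In our strategy, $\cS_t$ always contains the constant initial cut $\cC_t^0=-(T-t+1)F$. We put $\cS_{T+1}=\{\cC^0_{T+1}\}=\{0\}$. Note that
\begin{equation}\label{floor}
\cC_t^0\le f_t(x,y)+\cC_{t+1}^0\qquad\text{for }y\in\cX_{t-1},\ x\in X_t(y).
\end{equation}
Let
\begin{equation}\label{sub}
\underline{\cQ}_t(y)=\min\{f_t(x,y)+\cS_{t+1}(x):x\in X_t(y)\}.
\end{equation}
An \emph{iteration} is the forward pass of \cite[Section 4.1]{G17}. For $t=1,\ldots,T$, it computes a solution $x_t$ of \eqref{sub} at $y=x_{t-1}$ and the value $\theta_t=\underline{\cQ}_t(x_{t-1})$. For $t\ge2$, it also computes a cut
\[
\cC_t(y)=\theta_t+\ip{\beta_t}{y-x_{t-1}},\qquad\beta_t\in\partial\underline{\cQ}_t(x_{t-1}).
\]
We omit the iteration index, and regard cuts from different iterations as distinct. Between iterations, a \emph{cut selection strategy} chooses the sets $\cS_t$ among the cuts it has stored.

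Put $\Delta_t=\theta_t-\cS_t(x_{t-1})$. Summing the relations $\theta_t=f_t(x_t,x_{t-1})+\cS_{t+1}(x_t)$ gives the usual gap identity: for $1\le a\le b\le T$,
\begin{equation}\label{gap}
\sum_{t=a}^bf_t(x_t,x_{t-1})+\cS_{b+1}(x_b)=\theta_a+\sum_{t=a+1}^b\Delta_t .
\end{equation}

The next lemma is a version of \cite[Lemma 5.1]{G17}.

\begin{lemma}\label{lembound}
Under (H1), there is $\Lambda\ge R$ such that, for every selection strategy, each cut $\cC$ for $\cQ_t$ satisfies
\begin{equation}\label{Lambda}
\|\nabla\cC\|\le\Lambda,\qquad|\cC(0)|\le\Lambda,\qquad|\cC|\le\Lambda\ \text{ on }\cX_{t-1}.
\end{equation}
This remains true if $\frac\mu2\|x_t\|^2$, with any $\mu\in[0,1]$, is added to each $f_t$. One can take $\Lambda=T(F+R^2)(1+8R/\rho)^T$.
\end{lemma}

\begin{proof}
Let $\Lambda_{T+1}=0$, $V_t=F+R^2+\Lambda_{t+1}$ and $\Lambda_t=(1+8R/\rho)V_t$. We show by backward induction that the cuts for $\cQ_t$ satisfy $\max_{\|y\|\le R}|\cC(y)|\le\Lambda_t$. This is clear for $\cC^0_t$. If it holds at $t+1$, then $|\underline{\cQ}_t|\le V_t$ on $\cX_{t-1}^{\rho/2}$. So the convex function $\underline{\cQ}_t$ has subgradients on $\cX_{t-1}$, all of norm at most $4V_t/\rho$, and the bound at $t$ follows. Finally, $\max_{\|y\|\le R}|\cC(y)|=|\cC(0)|+R\|\nabla\cC\|$, and $\Lambda_t$ is at most the stated value.
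\end{proof}

From now on, $\Lambda$ is any known number with the properties in the lemma.

\subsection{Cut selection by splitting the horizon}

Assume (SC), fix an integer $\omega\ge2$, and put
\[
\kappa=\frac{\mu}{2048\Lambda^2},\qquad\lambda(\varepsilon)=\log_2\frac1{\kappa\varepsilon}\quad(0<\varepsilon\le1).
\]
The strategy is the call $\Solve(1,T,\varepsilon)$ of the procedure in Figure~\ref{fig}. The main case is $\omega=2$.

\begin{figure}[ht]
\rule{\linewidth}{1pt}
\begin{flushleft}
$\Solve(a,b,\varepsilon)$
\end{flushleft}
\begin{enumerate}
\item[0.] If $a=b$, run one DDP iteration and return.
\item[1.] Set $\cS_t=\{\cC_t^0\}$ for $a<t\le b$. Put $\delta=\kappa\varepsilon^2$. Choose $m$ so that $m-a+1$ is the largest of $1,\omega,\omega^2,\ldots$ that is smaller than $b-a+1$. Start a list of empty registers $1,2,\ldots$, local to this call, with $d=n+2$ and $\Gamma=4\Lambda/\varepsilon$.
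\item[2.] Call $\Solve(a,m,\delta)$, then call $\Solve(m+1,b,\varepsilon/4)$.
\item[3.] From the last iteration, read $x=x_m$, $r=\cS_{m+1}(x)$, $\cC=\cC_{m+1}$ and $e=\Delta_{m+1}=\cC(x)-r$. If $e\le\varepsilon/2$, return. Otherwise, store $\cS^+=\cS_{m+1}\cup\{\cC\}$.
\item[4.] For each $\cB\subseteq\cS^+\setminus\{\cC_{m+1}^0\}$ of size $\min(n+1,|\cS^+|-1)$: set $\cS_{m+1}=\cB\cup\{\cC^0_{m+1}\}$, call $\Solve(a,m,\delta)$, and read $\theta_a$. Let $\cB^*$ be a set that gives the largest $\theta_a$.
\item[5.] Put $u=(x,r,1)/e$ and $h=(\nabla\cC,-1,\cC(0))$. Send $(u,h)$ to the first register $\ell$ whose reference vector satisfies $\ip h{\bar u_\ell}\ge0$. Empty all the registers after $\ell$.
\item[6.] Let $\cS_{m+1}$ consist of $\cC^0_{m+1}$, the cuts of $\cB^*$, and the cuts whose vector $h$ is protected by a register. Delete the other cuts of $\cS^+$. Go to Step 2.
\end{enumerate}
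\rule{\linewidth}{1pt}
\caption{Cut selection by splitting the horizon.}\label{fig}
\end{figure}

We also consider two simpler variants. \emph{Variant A} omits Step 5, so no cut is protected. \emph{Variant B} omits Steps 4 and 5, and sets $\cS_{m+1}=\cS^+$ in Step 6.

\textbf{Discussion.} The procedure accesses the problem only through complete DDP iterations, in Step 0. It never modifies or aggregates a cut, and never prescribes a trial point. A new cut that is not stored in Step 3 is discarded, and a deleted cut is never recovered. Under (SC) the subproblems have unique solutions. Hence $x_1,\ldots,x_{a-1}$ stay fixed as long as $\cS_2,\ldots,\cS_a$ do. This is how the selection of cuts isolates a part of the horizon.

\begin{rem}\label{remH2}
No strategy satisfying Assumption (H2) of \cite{G17} has bounded memory, even on strongly convex problems. Take $T=2$, $\cX_1=[-1,1]$, $f_1=3x^2$, $\cQ_2=x^2$, and the tangent at $1$ as initial cut. The minimizer of $f_1$ plus the tangent at $y$ is $-y/3$. At $(-1/3)^{k}$, the tangent at $(-1/3)^{k-1}$ is higher than the tangents at $(-1/3)^i$ for $i<k-1$. By induction, the $k$-th trial point is $(-1/3)^k$. Assumption (H2) keeps the model exact at all trial points, which requires $k$ cuts after $k$ iterations.
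\end{rem}

\section{Convergence analysis for strongly convex problems}\label{secsc}

In this section, (H1) and (SC) hold. Consider a call $\Solve(a,b,\varepsilon)$. It changes only $\cS_{a+1},\ldots,\cS_b$, so $\cS_{b+1}$ and $y=x_{a-1}$ are fixed during the call. Put $\hQ_{b+1}=\cS_{b+1}(\cdot)$, and define $\hQ_b,\ldots,\hQ_a$ from it by the recursion \eqref{dp}. By \eqref{floor}, $\cC^0_t\le\hQ_t$ on $\cX_{t-1}$.

If $a<b$, let $\varphi(x)$ be the least value of $\sum_{t=a}^mf_t(x_t,x_{t-1})$ over the feasible paths from $x_{a-1}=y$ to $x_m=x$, with $\varphi(x)=+\infty$ if there is none. The function $\varphi$ is proper and lower semicontinuous, with compact domain contained in $\cX_m$. By (SC), $\varphi-\frac\mu2\|\cdot\|^2$ is convex. For a set $\cS$ of cuts, let
\[
v(\cS)=\min_x\ \varphi(x)+\cS(x).
\]
A \emph{round} is one execution of the loop that starts at Step 2. We write $\cS^j$ for the set $\cS_{m+1}$ at the start of round $j$, and $v_j=v(\cS^j)$. The quantities of Steps 3 and 5 in that round are $x^j,r_j,\cC^j,e_j,u_j,h_j$.

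\begin{lemma}\label{lemcorrect}
For the procedure of Figure~\ref{fig} and for both variants, the following hold.
\begin{itemize}
\item[(i)] The call terminates. At that time, no set $\cS_t$ has changed since the last iteration, $\cS_t\le\hQ_t$ on $\cX_{t-1}$ for $a<t\le b$, and $\sum_{t=a+1}^b(\Delta_t)_+\le\varepsilon$.
\item[(ii)] At the last iteration, $\cC_a\le\hQ_a$ on $\cX_{a-1}$ if $a\ge2$, and
\[
\theta_a\le\hQ_a(y)\le\sum_{t=a}^bf_t(x_t,x_{t-1})+\cS_{b+1}(x_b)\le\theta_a+\varepsilon .
\]
\item[(iii)] If $a<b$, each round $j$ satisfies
\begin{equation}\label{round}
\varphi(x^j)+r_j\le v_j+\delta,\qquad\cC^j\le\hQ_{m+1}\text{ on }\cX_m,\qquad\hQ_{m+1}(x^j)\le\cC^j(x^j)+\varepsilon/4 .
\end{equation}
If round $j$ is not the last, then $v_{j+1}\ge v_j+3\delta$. There are at most $\Lambda/\delta$ rounds.
\end{itemize}
\end{lemma}

\begin{proof}
Item (ii) follows from (i). Indeed, $\cS_{a+1}\le\hQ_{a+1}$ on $\cX_a$ gives $\underline{\cQ}_a\le\hQ_a$ on $\cX_{a-1}$, the path is feasible, and \eqref{gap} gives the last inequality.

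We use induction on $b-a$. The case $a=b$ is immediate, so let $a<b$. By (ii), a call $\Solve(a,m,\delta)$ made with $\cS_{m+1}=\cS$ ends with
\begin{equation}\label{master}
\theta_a\le v(\cS)\le\varphi(x_m)+\cS(x_m)\le\theta_a+\delta .
\end{equation}
The second call of Step 2 leaves $\cS_2,\ldots,\cS_{m+1}$ unchanged, hence also $x_t$, $\theta_t$ and $\Delta_t$ for $t\le m$. Its functions $\hQ_t$ are those of the present call. So \eqref{master}, and (ii) for the second call, give \eqref{round}.

Suppose that $e_j>\varepsilon/2$. We first show that
\begin{equation}\label{progress}
v(\cS^+)\ge v_j+4\delta .
\end{equation}
Let $x^*$ minimize $\varphi+\cS^j$. By strong convexity,
\[
\varphi(x)+\cS^j(x)\ge v_j+\tfrac\mu2\|x-x^*\|^2\qquad\text{for all }x.
\]
With \eqref{round}, this gives $\|x^j-x^*\|\le\sqrt{2\delta/\mu}=\varepsilon/(32\Lambda)$. If $\|x-x^*\|\ge\varepsilon/(16\Lambda)$, it also gives $\varphi(x)+\cS^j(x)\ge v_j+4\delta$. Otherwise $\|x-x^j\|\le\varepsilon/(8\Lambda)$. Since $\cC^j-\cS^j$ is $2\Lambda$-Lipschitz, we then have $\cC^j(x)-\cS^j(x)\ge e_j-\varepsilon/4\ge4\delta$. In both cases $\varphi(x)+\cS^+(x)\ge v_j+4\delta$, which is \eqref{progress}.

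The convex sets $\{x:\varphi(x)+\cC(x)<v(\cS^+)\}$, for $\cC\in\cS^+$, have empty intersection. By Helly's theorem, one of the sets $\cB$ tested in Step 4 satisfies $v(\cB\cup\{\cC_{m+1}^0\})=v(\cS^+)$. By \eqref{master} and the choice of $\cB^*$,
\[
v_{j+1}\ge v(\cB^*\cup\{\cC^0_{m+1}\})\ge v(\cS^+)-\delta\ge v_j+3\delta .
\]
For Variant B, this follows directly from \eqref{progress}. All the $v_j$ are within $\Lambda$ of $\min\varphi$, so there are at most $1+2\Lambda/(3\delta)\le\Lambda/\delta$ rounds. This proves (iii) and termination.

The call returns in Step 3, with no set changed since the last iteration. We have $\cS_{m+1}\le\hQ_{m+1}$ by \eqref{round}. For $t>m+1$, the inequality $\cS_t\le\hQ_t$ is the induction hypothesis for the second call of Step 2. For $a<t\le m$, it follows from the hypothesis for the first call, because $\cS_{m+1}\le\hQ_{m+1}$ and the recursion \eqref{dp} is monotone. Finally, $\sum_{t=a+1}^b(\Delta_t)_+\le\delta+\varepsilon/2+\varepsilon/4\le\varepsilon$.
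\end{proof}

With the registers, the number of rounds becomes polylogarithmic, although both halves of the horizon are solved inexactly.

\begin{lemma}\label{lemrounds}
In a call of the procedure of Figure~\ref{fig} with $a<b$, only the first $n+1$ registers are used, and $|\cS^+|<(n+3)^3$. The number of rounds is at most $\big(1+c(n+2)\,\lambda(\varepsilon)\big)^{n+1}$, where $c(\cdot)$ is the function of Lemma~\ref{lemreg}.
\end{lemma}

\begin{proof}
We first check that the pairs received by a register since it was last emptied form an admissible sequence. By construction,
\begin{equation}\label{pairing}
\ip{h_i}{u_j}=\frac{\cC^i(x^j)-r_j}{e_j}.
\end{equation}
This equals $1$ if $i=j$. By \eqref{round} and $e_j>\varepsilon/2$, it is always at most $(e_j+\varepsilon/4)/e_j\le2$. By \eqref{Lambda}, $\|h_j\|\le\sqrt3\Lambda\le\Gamma$ and $\|u_j\|\le2\sqrt3\Lambda/\varepsilon\le\Gamma$. So (R1) holds. A cut protected at the start of round $j$ belongs to $\cS^j$, and $r_j=\cS^j(x^j)$, so (R2) holds. Step 5 ensures (R3).

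Suppose now that some round $j$ sends its pair to register $n+2$. An empty register passes the test of Step 5, so registers $1,\ldots,n+2$ are all nonempty after this round. Let $I_\ell$ be the interval of rounds from the first to the last pair received by register $\ell$ since it was last emptied. Each pair empties the later registers, so the intervals $I_1,\ldots,I_{n+2}$ are disjoint. The reference vector $\bar u_\ell$ is a positive multiple of a vector $(\bar x_\ell,\bar r_\ell,1)$, where $(\bar x_\ell,\bar r_\ell)$ is a convex combination of the points $(x^p,r_p)$, $p\in I_\ell$. By convexity and Lemma~\ref{lemcorrect}(iii),
\begin{equation}\label{cheap}
\varphi(\bar x_\ell)+\bar r_\ell\le v_j+\delta<v_{j+1},\qquad\ell=1,\ldots,n+2 .
\end{equation}

We claim that each $\cC\in\cS^{j+1}$ satisfies $\cC(\bar x_\ell)\le\bar r_\ell$ for all but at most one $\ell$. Let $i$ be the round in which $\cC$ was computed, with $i=0$ for the initial cut. Since $\cS^{p+1}\subseteq\cS^p\cup\{\cC^p\}$ for all $p$, we have $\cC\in\cS^p$ for $i<p\le j$.
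\begin{itemize}
\item[-] If $i<\min I_\ell$, then $\cC(x^p)\le r_p$ for all $p\in I_\ell$. Hence $\cC(\bar x_\ell)\le\bar r_\ell$.
\item[-] If $i>\max I_\ell$, then register $\ell$ already held its present reference vector in round $i$, and that round neither fed it nor emptied it. So the pair of round $i$ went to a later register, and $\ip{h_i}{\bar u_\ell}<0$. Hence $\cC(\bar x_\ell)<\bar r_\ell$.
\end{itemize}
At most one interval contains $i$, which proves the claim.

By Radon's theorem, there are disjoint sets $J,J'\subseteq\{1,\ldots,n+2\}$ and convex weights such that
\[
x:=\sum_{\ell\in J}\alpha_\ell\bar x_\ell=\sum_{\ell\in J'}\alpha'_\ell\bar x_\ell .
\]
Put $r=\sum_J\alpha_\ell\bar r_\ell$ and $r'=\sum_{J'}\alpha'_\ell\bar r_\ell$. For each $\cC\in\cS^{j+1}$, the inequality $\cC(\bar x_\ell)\le\bar r_\ell$ holds on all of $J$ or on all of $J'$. Therefore $\cS^{j+1}(x)\le\max(r,r')$. By \eqref{cheap} and convexity, $\varphi(x)+\max(r,r')<v_{j+1}$. This contradicts the definition of $v_{j+1}$. So register $n+2$ stays empty, and no later register is reached.

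By Lemma~\ref{lemreg}, each register protects at most $(n+3)^2$ cuts. Thus
\[
|\cS^+|\le2+(n+1)+(n+1)(n+3)^2<(n+3)^3 .
\]
Since $\log_2\Gamma\le\lambda(\varepsilon)$, a register receives at most $E=c(n+2)\,\lambda(\varepsilon)$ pairs without being emptied. Let $N_\ell$ be the number of pairs sent to the first $\ell$ registers, with $N_0=0$. Only these pairs empty register $\ell+1$, so $N_{\ell+1}+1\le(N_\ell+1)(E+1)$. The number of rounds is $N_{n+1}+1\le(E+1)^{n+1}$.
\end{proof}

It remains to multiply these counts along the recursion. We call $\Solve(a,m,\delta)$ a \emph{left} call and $\Solve(m+1,b,\varepsilon/4)$ a \emph{right} call. Their tolerances satisfy
\begin{equation}\label{lam}
\lambda(\delta)=2\lambda(\varepsilon),\qquad\lambda(\varepsilon/4)=\lambda(\varepsilon)+2\le2\lambda(\varepsilon).
\end{equation}

\begin{lemma}\label{lemdepth}
Let $q=\lceil\log_\omega T\rceil$. A chain of nested calls that starts at $\Solve(1,T,\varepsilon)$ contains at most $q$ left calls, and at most $q(\omega-1)$ calls with $a<b$.
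\end{lemma}

\begin{proof}
Give a call the rank $\lceil\log_\omega(b-a+1)\rceil$. The rank starts at $q$, never increases, and is zero exactly when $a=b$. From rank $i\ge1$, a left call has rank $i-1$, and a right call shortens the interval by $\omega^{i-1}$. The lengths of rank $i$ lie in $(\omega^{i-1},\omega^i]$. So a chain has at most $\omega-1$ calls of rank $i$.
\end{proof}

\begin{thm}[DDP with bounded memory for strongly convex programs]\label{thmsc}
Let (H1) and (SC) hold and let $0<\varepsilon\le1$. Run DDP with the cut selection strategy $\Solve(1,T,\varepsilon)$ and $\omega=2$. Then, for any choice of the subgradients:
\begin{itemize}
\item[(i)] at most $(n+3)^3$ cuts per stage are stored at any time;
\item[(ii)] the number of iterations is at most \eqref{mainbound}, where $c_n$ depends only on $n$;
\item[(iii)] the last iteration gives a feasible solution of \eqref{pb} with
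\[
\theta_1\le\cQ_1(x_0)\le\sum_{t=1}^Tf_t(x_t,x_{t-1})\le\theta_1+\varepsilon,
\]
and $0\le\cQ_t(x_{t-1})-\cS_t(x_{t-1})\le\varepsilon$ for $t=2,\ldots,T$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Cuts for $\cQ_t$ are stored only by a call with $m+1=t$. Such a call first resets $\cS_t$, and the calls nested in it do not touch $\cS_t$. Lemma~\ref{lemrounds} gives the bound, including the cut of the current iteration.

(ii) A round makes at most $2+(n+3)^{3(n+1)}$ calls. By Lemma~\ref{lemrounds}, there is $c_n\ge1$ such that a call with tolerance $\varepsilon'$ directly makes at most $(c_n\lambda(\varepsilon'))^{n+1}$ calls. By \eqref{lam}, $\lambda(\varepsilon')\le2^i\lambda(\varepsilon)$ at depth $i$. By Lemma~\ref{lemdepth}, calls with $a<b$ occur only at depths $0,\ldots,q-1$, where $q=\lceil\log_2T\rceil$. The iterations correspond to the leaves of the tree of calls, so their number is at most
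\[
\prod_{i=0}^{q-1}\big(c_n2^i\lambda(\varepsilon)\big)^{n+1}=\big(c_n2^{(q-1)/2}\lambda(\varepsilon)\big)^{(n+1)q}.
\]
Since $2^{q-1}<T$, this is at most \eqref{mainbound}.

(iii) For the outermost call, $\hQ_t=\cQ_t$. The first assertion is Lemma~\ref{lemcorrect}(ii). By Lemma~\ref{lemcorrect}(i) and \eqref{gap},
\[
\cS_t(x_{t-1})\le\cQ_t(x_{t-1})\le\sum_{s=t}^Tf_s(x_s,x_{s-1})=\cS_t(x_{t-1})+\sum_{s=t}^T\Delta_s\le\cS_t(x_{t-1})+\varepsilon.\qedhere
\]
\end{proof}

The registers do not hide a growing history. At most $(n+1)\lceil\log_2T\rceil$ of them are in use at a time, and each stores a number of vectors bounded in terms of $n$.

By \eqref{lam}, only left calls square the tolerance. An unbalanced splitting exploits this and gives bounds whose exponent does not involve $n$.

\begin{thm}[A dimension-free bound]\label{thmfree}
Let (H1) and (SC) hold and let $0<\varepsilon\le1$. Put $j=\lceil\sqrt{\log_2T}\,\rceil$, $\omega=2^j$, and $\sigma_T=2j^28^j=2^{O(\sqrt{\log T})}$. Both variants reach conclusion (iii) of Theorem~\ref{thmsc} in at most
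\[
\Big(\frac{2048\,\nu\,\Lambda^2}{\mu\varepsilon}\Big)^{\sigma_T}
\]
iterations. Here $\nu=1$ for Variant B. For Variant A, $\nu=n+4$ and every subproblem has at most $n+2$ cuts.
\end{thm}

\begin{proof}
The proof of Theorem~\ref{thmsc}(iii) uses only Lemma~\ref{lemcorrect}, so it applies. In Variant A, $|\cS_{m+1}|\le n+2$, and Step 4 tests at most $n+2$ sets. In both variants, a round therefore makes at most $2\nu$ calls. By Lemma~\ref{lemcorrect}(iii) and $2\Lambda\le1/\kappa$, a call with tolerance $\varepsilon'$ directly makes at most $2\nu\Lambda/(\kappa\varepsilon'^2)\le\nu\,2^{2\lambda(\varepsilon')}$ calls.

Since $\omega^j\ge T$, we have $q\le j$ in Lemma~\ref{lemdepth}. That lemma and \eqref{lam} show that every tolerance $\varepsilon'$ that occurs satisfies
\[
\lambda(\varepsilon')\le2^j\big(\lambda(\varepsilon)+2j(\omega-1)\big)\le2^jj\omega\,\lambda(\varepsilon)=j4^j\lambda(\varepsilon).
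\]
The tree of calls has depth at most $j2^j$. Hence it has at most $\big(\nu\,2^{2j4^j\lambda(\varepsilon)}\big)^{j2^j}\le\big(\nu\,2^{\lambda(\varepsilon)}\big)^{\sigma_T}$ leaves.
\end{proof}

\section{Convergence analysis for general convex problems}\label{secgen}

We now drop (SC). As in \cite{BGLM}, we add a small quadratic term to the costs. The constraints are unchanged, so the trial paths remain feasible.

\begin{thm}[DDP with bounded memory for convex programs]\label{thmgen}
Let (H1) hold and put $\gamma=(n+1)\lceil\log_2T\rceil$. For $0<\varepsilon\le1$, add $\frac\mu2\|x_t\|^2$ to each $f_t$, with $\mu=\varepsilon/(T\Lambda^2)$, and run DDP with the strategy $\Solve(1,T,\varepsilon/2)$ and $\omega=2$.
\begin{itemize}
\item[(i)] At most $(n+3)^3$ cuts per stage are stored. After at most
\[
\Big(c_n\sqrt T\,\log_2\frac{4096\,T\Lambda^4}{\varepsilon^2}\Big)^{\gamma}
\]
iterations, the run gives a lower bound on $\cQ_1(x_0)$ and a feasible solution of \eqref{pb} whose original cost exceeds this bound by at most $\varepsilon$.
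\item[(ii)] Make successive runs with $\varepsilon=2^{-2^p}$, $p=0,1,\ldots$. There is $c>0$ such that, for all large $k$, the last run completed within $k$ iterations has a gap of at most $\exp(-ck^{1/\gamma})$. The lower bounds converge to $\cQ_1(x_0)$, and every accumulation point of the returned solutions is optimal for \eqref{pb}.
\end{itemize}
\end{thm}

\begin{proof}
(i) The perturbed problem satisfies (H1) and (SC), and \eqref{floor} and \eqref{Lambda} still hold. So Theorem~\ref{thmsc} applies and gives both counts. The perturbation raises the cost of each feasible path by an amount in $[0,\varepsilon/2]$. For the original costs, we obtain
\[
\theta_1-\varepsilon/2\le\cQ_1(x_0)\le\sum_{t=1}^Tf_t(x_t,x_{t-1})\le\theta_1+\varepsilon/2 .
\]

(ii) By (i), runs $0,\ldots,p$ together take at most $C2^{p\gamma}$ iterations, with $C$ independent of $p$. If $p$ is the last run completed within $k$ iterations, then $k<C2^{(p+1)\gamma}$. Hence $2^p>\frac12(k/C)^{1/\gamma}$, which gives the rate. The last assertion follows because the feasible set is closed and the objective is lower semicontinuous.
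\end{proof}

For fixed $n,F,R,\rho$, Lemma~\ref{lembound} allows $\log\Lambda=O(T)$. The bound in (i) is then $(T\log(2/\varepsilon))^{O(\log T)}$, even if the slopes of the cuts grow exponentially with $T$. The same perturbation extends Theorem~\ref{thmfree} to all problems satisfying (H1), with the bound $(4096\,\nu T\Lambda^4/\varepsilon^2)^{\sigma_T}$.

The perturbation cannot simply be omitted. If the solver may return any optimal solution, no strategy has bounded memory or a polylogarithmic iteration count. The example below uses spherical caps, as does the lower bound of \cite{ZS}, but it applies to every selection strategy.

\begin{prop}\label{propties}
For each $n\ge3$, there are a two-stage problem satisfying (H1) and a constant $c>0$ with the following property. For every $\varepsilon\in(0,1)$, the solutions and subgradients of the subproblems can be chosen so that no iteration with fewer than $c\,\varepsilon^{-(n-2)/2}$ selected cuts gives an $\varepsilon$-optimal solution.
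\end{prop}

\begin{proof}
Let $\cX_1=\{(z,s)\in\R^{n-1}\times\R:\|z\|\le2,\ 0\le s\le1\}$ and $\cX_2=\{0\}$, with no other constraints. Take $f_1=s$ and $f_2=\cQ_2=2(\|z\|-1-s)_+$. The optimal value is $0$. Start from the zero cut, and choose the subgradients so that each cut is either $0$ or $2(\ip wz-1-s)$ with $\|w\|=1$.

If the zero cut is not selected, every solution of the first subproblem has $s=1$, so its true cost is at least $1$. Suppose that the zero cut is selected, together with cuts of directions $w_1,\ldots,w_N$. Each cap $\{w:\ip{w_i}w>1/(1+\varepsilon)\}$ of the unit sphere of $\R^{n-1}$ lies within distance $\sqrt{2\varepsilon}$ of $w_i$. Its measure is therefore $O(\varepsilon^{(n-2)/2})$. For a suitable $c$ and $N<c\,\varepsilon^{-(n-2)/2}$, some unit vector $w$ lies in none of the caps. The point $((1+\varepsilon)w,0)$ then solves the first subproblem, with value $0$, and its true cost is $2\varepsilon$.
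\end{proof}

\section{Conclusion}

For the problems of \cite[Theorem 5.2]{G17}, asymptotic convergence with an unbounded number of cuts can be replaced by an explicit guarantee. With $O(n^3)$ cuts per stage and fixed $n$, DDP certifies accuracy $\varepsilon$ in $(T\log(1/\varepsilon))^{O(\log T)}$ iterations. A quadratic perturbation is used when the problem is not strongly convex.

The result has limits. It concerns a new strategy and gives no rate for Level~1 or the Territory algorithm. The guarantee holds for the returned solutions, whereas \cite{G17} treats the whole sequence of trial paths. The constant $c_n$ is large, and we make no claim of practical efficiency. For fixed $\varepsilon$ and large $T$, the bounds of \cite{Lan,ZS}, which use more cuts, are smaller than ours.

We leave three questions open:
\begin{itemize}
\item Is there a strategy whose iteration count is polynomial in $T$ and $\log(1/\varepsilon)$ for fixed $n$?
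\item Does DDP with all cuts kept satisfy a bound such as \eqref{mainbound} on strongly convex problems?
\item Can the horizon be split in a similar way for SDDP, where the cuts of a stage serve many scenarios?
\end{itemize}

\end{document}
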